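# Entrywise Basin of Attraction for Matrix Completion: Divergence and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Chen proved that Projected Gradient Descent (PGD) for matrix completion, started at zero, converges in the *infinity norm* without regularization or sample splitting. We determine how far this guarantee extends to arbitrary starting points near the true matrix.

Let the $d$-by-$d$ ground truth have bounded rank, incoherence and condition number, and let $D$ entries per row be observed on average. Let $\lambda$ be the operator norm of the entrywise absolute value of its column-space projection. For polylogarithmic $D\ge\log^3d$ and $\lambda$ bounded away from one, we show that the largest entrywise ball from which PGD always converges has relative radius
$$\lambda^{-(1+o(1))\log d/\log D}.$$
In particular, PGD *diverges to infinity* from incoherent starting points whose entries are all accurate beyond any inverse power of $\log d$. The worst value of $\lambda$ at rank $r$ is the maximal projection constant of $r$-dimensional normed spaces, which is $4/3$ at rank two.

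## 1 Introduction

Iterative algorithms for matrix completion work only while their error stays spread over many entries. A central finding of the leave-one-out literature is that several algorithms maintain this property on their own, a phenomenon known as implicit regularization. These results follow one trajectory from one prescribed starting point. They leave open whether the property is stable, so that every entrywise accurate iterate has entrywise accurate successors.

To be specific, suppose that a rank-$r$ matrix $M^*\in\mathbb R^{d\times d}$ is observed on a random set $\Omega$ containing each entry with probability $p$. PGD, also called Singular Value Projection [2], is the iteration
$$M^{t+1}=\mathcal P_r\big(M^t-p^{-1}\Pi_\Omega(M^t-M^*)\big).\tag{1}$$
Here $\Pi_\Omega$ keeps the entries in $\Omega$, and $\mathcal P_r$ returns a best rank-$r$ approximation.

Ding and Chen [1] proved that (1) converges entrywise from $M^0=0$, whose relative entrywise distance to $M^*$ equals one. They also observed that one step of (1) need not be a contraction, even on incoherent matrices. This does not exclude convergence from every point within, say, one percent of $M^*$. Such a guarantee would cover any accurate warm start computed from the same data.

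### 1.1 Our contributions

We show that no such guarantee exists, and we find the strongest one that does. Let $P$ be the orthogonal projection onto the column space of $M^*$, let $|P|$ be its entrywise absolute value, and set
$$D:=pd,\qquad L:=\frac{\log d}{\log D},\qquad \lambda:=\big\||P|\big\|_{\rm op}.$$

**Divergence.** We construct an incoherent rank-$r$ starting point, at relative entrywise distance $\lambda^{-(1-o(1))L}$, from which PGD diverges geometrically (Theorem 1). The construction works for every incoherent, well-conditioned positive semidefinite $M^*$ with $\lambda$ bounded away from one.

**Convergence.** We prove that PGD converges simultaneously from all starting points within distance $\lambda^{-(1+o(1))L}$, however they depend on $\Omega$ (Theorem 2). The construction therefore has the optimal exponent for each individual matrix.

### 1.2 Discussion

For a concrete example, take $M^*_{ij}=\cos(2\pi(i-j)/3)$ with $3\mid d$. This matrix has rank two, incoherence and condition number equal to one, and $\lambda=4/3$. With $D=\log^3d$, PGD converges from zero by [1]. It nevertheless diverges from a rank-two matrix whose entries all have error at most $(3/4)^{(1-o(1))\log d/(3\log\log d)}$. Implicit regularization is thus a property of particular trajectories, and no entrywise neighborhood of constant size has it.

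**Paper organization.** Section 2 reviews earlier work, and Section 3 states the theorems. Section 4 describes how PGD acts on individual rows. Sections 5 and 6 prove the theorems, and the appendices prove the technical lemmas.

## 2 Related work and comparison

PGD was proposed in [2] and analyzed in the infinity norm, with fresh samples at each step, by Jain and Netrapalli [3]. The closest work is [1], which removes the fresh samples; Wang and Wei [4] extend this type of analysis to robust completion. Ma, Wang, Chi and Chen [5] show that factorized gradient descent with spectral initialization stays in a region of incoherent matrices.

Recent progress has concerned sample complexity. Hariri [6] and Yan et al. [7] remove the extra logarithm from the nuclear norm guarantee of [1]. Cai, Lu and You [8] and Hariri [9] obtain nearly optimal and optimal rates for other nonconvex methods, and [8] also gives a lower bound for spectral initialization.

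Our results differ from this work in two ways.

1. They cover all starting points in a ball. The uniform local arguments we know of for PGD and its Riemannian variant, such as [1, Section 5.4] and [10], begin from an error that is polynomially small in $d$. Our radius is $d^{-o(1)}$.
2. They show actual divergence, on well-conditioned instances where the standard initialization succeeds.

Several ingredients have precedents. Deterministic row-wise perturbation bounds for eigenvectors appear in [11]. Transient linear growth that triggers a nonlinear instability is a familiar mechanism in fluid dynamics [12]. Interpolating to gain integrability beyond $\ell_2$ is in the spirit of Meyers [13]. Lemma 4 adapts the log-convexity of norms in the power method.

## 3 Problem setup and main theorems

**Notations.** For a square matrix, $\|Z\|_\infty:=\max_{i,j}|Z_{ij}|$. For a vector, $|x|$ is the Euclidean norm. For $X\in\mathbb R^{d\times r}$ with rows $x_i$, we write
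$$\|X\|_{(q)}:=\Big(\frac1d\sum_i|x_i|^q\Big)^{1/q},\qquad \|X\|_{(\infty)}:=\max_i|x_i|,$$
and use the same symbols for the induced operator norms. We set $\mathcal H:=\mathcal I-p^{-1}\Pi_\Omega$. The tangent space at $M^*$ to the symmetric rank-$r$ matrices is $T$, with orthogonal projection $\mathcal P_T$.

### 3.1 Matrix completion setup

We use the symmetric model in which [1] analyzes PGD.

**Model 1.** The matrix $M^*$ is positive semidefinite of rank $r$, with condition number at most $\kappa$. It is $\mu$-incoherent, meaning that $P_{ii}\le\mu r/d$ for all $i$. The set $\Omega$ is symmetric and contains the pairs $(i,j)$ with $i\ge j$ independently with probability $p$.

On symmetric matrices, $\mathcal P_r$ keeps $r$ eigenvalues of largest modulus, with ties broken arbitrarily.

**Definition 1.** The *entrywise radius* $\mathrm{rad}(M^*,\Omega)$ is the supremum of all $\epsilon$ such that (1) converges to $M^*$ from every symmetric $M^0$ with $\|M^0-M^*\|_\infty\le\epsilon\|M^*\|_\infty$.

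Throughout, $r,\mu,\kappa$ and a tolerance $\gamma\in(0,1)$ are fixed. All constants, including those in $O(\cdot)$, depend only on these four numbers, and $o(1)$ refers to $d\to\infty$. *With high probability* (w.h.p.) means with probability at least $1-d^{-2}$. Note that $1=\|P\|_{\rm op}\le\lambda\le\|P\|_F=\sqrt r$.

### 3.2 Divergence of projected gradient descent

**Theorem 1.** *Under Model 1, suppose that $\lambda\ge1+\gamma$, that $\log^3d\le D\le\exp(\log^{1/3}d)$, and that $d$ is sufficiently large. Then w.h.p. there is a positive semidefinite, $2\mu$-incoherent matrix $M^0$ of rank $r$ with*
$$\|M^0-M^*\|_\infty\le\lambda^{-(1-\gamma)L}\|M^*\|_\infty$$
*whose PGD iterates satisfy $\|M^{t+1}\|_F\ge2\|M^t\|_F>0$ for all $t\ge L$.*

The starting point depends on $\Omega$, whereas $M^*$ is fixed in advance and the observations are exact.

### 3.3 Convergence of projected gradient descent

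**Theorem 2.** *Under Model 1, suppose that $D\ge C_0\log d$ for a sufficiently large constant $C_0$. Then w.h.p. the following holds for all symmetric $M^0$ with $\|M^0-M^*\|_\infty\le c(\lambda+\gamma)^{-L}\|M^*\|_\infty$ and all $t\ge0$:*
$$\|M^t-M^*\|_\infty\le C\min\big\{(\lambda+\gamma)^L,\;2^{-t}\sqrt d\big\}\,\|M^0-M^*\|_\infty .$$

The two bounds match. The proofs also determine the worst-case growth of the map $\mathcal P_T\mathcal H$, whose asymmetric version builds the dual certificate in [1].

**Corollary 1.** *Under the assumptions of Theorem 1, with probability $1-o(1)$,*
$$\mathrm{rad}(M^*,\Omega)=\lambda^{-(1+o(1))L},\qquad \sup_{t\ge0}\ \sup_{0\ne Z\in T}\frac{\|(\mathcal P_T\mathcal H)^tZ\|_\infty}{\|Z\|_\infty}=\lambda^{(1+o(1))L}.$$

#### 3.3.1 Discussion and comparison

Let $\lambda_r$ be the largest absolute projection constant of an $r$-dimensional real normed space. A formula of Chalmers and Lewicki (see [14, 15]) states that $\lambda_r$ is the supremum of $\||P|\|_{\rm op}$ over rank-$r$ orthogonal projections $P$ of any size.

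Replacing such a $P$ by its Kronecker product with $\mathbf 1\mathbf 1^T/n$ preserves $\||P|\|_{\rm op}$ and the incoherence. Hence $\lambda_r$ is the supremum of the base in Corollary 1 over boundedly incoherent rank-$r$ families. The following values are known [14, 16].

| Rank $r$ | 1 | 2 | 3 | 7 |
|---|---|---|---|---|
| $\lambda_r$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ |

Rank two is thus the first rank at which Theorem 1 applies, and the example of Section 1.2 is extremal there.

Theorem 2 holds down to the optimal order $D\asymp\log d$. Theorem 1 is proved only in the stated range of $D$. Both concern the step size $1/p$ used in [1].

## 4 Row-wise analysis of the PGD iteration

Rescale so that $\sigma_r(M^*)=d$. Write $M^*=U\Lambda U^T$, where $U^TU=dI$ and $\Lambda$ is diagonal with entries in $[1,\kappa]$. The rows of $U$ satisfy $|u_i|^2\le\mu r$ and $P_{ij}=\langle u_i,u_j\rangle/d$. Moreover, $1\le\|M^*\|_\infty\le\kappa\mu r$.

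### 4.1 The sampling graph

Write $j\sim i$ when $(i,j)\in\Omega$, and set $\eta:=\sqrt{\log d/D}$. For a function $g$ on $[d]$, define
$$\mathrm{av}(g):=\frac1d\sum_jg_j,\qquad \mathrm{av}_i(g):=\frac1D\sum_{j\sim i}g_j,\qquad(\mathcal Ag)_i:=\mathrm{av}(g)+\mathrm{av}_i(g).$$

Let $\mathcal G$ be a family of $O(d^2)$ functions bounded by a constant and chosen before $\Omega$. By Bernstein's inequality, a union bound and Lemma 5, with probability at least $1-d^{-3}$,
$$\max_i\deg(i)\le2D,\qquad\|\mathcal H(\mathbf 1\mathbf 1^T)\|_{\rm op}\le\frac{Cd}{\sqrt D},\qquad\max_{i,\;g\in\mathcal G}|\mathrm{av}_i(g)-\mathrm{av}(g)|\le C\eta.\tag{2}$$
We work on this event. Our family consists of the functions of $j$ given by $u_ju_j^T$, $|\langle u_l,u_j\rangle|$ and $|\langle u_l,u_j\rangle\langle u_{l'},u_j\rangle|$ for $l,l'\in[d]$, together with those listed in Section 5.1.

The matrix of $\mathcal A$ is symmetric and nonnegative, with row sums at most 3. It therefore has norm at most 3 on every $\ell_q$.

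### 4.2 One step of PGD

For $X\in\mathbb R^{d\times r}$, set $Y:=X\Lambda^{-1}$ and $M(X):=(U+Y)\Lambda(U+Y)^T$. The error $Z=M(X)-M^*$ has entries
$$Z_{ij}=\langle x_i,u_j\rangle+\langle u_i,x_j\rangle+\langle x_i,y_j\rangle.\tag{3}$$
We write $|x|$ for the function $j\mapsto|x_j|$ when it appears inside $\mathcal A$. Define the linear maps
$$(BX)_i:=-\frac1D\sum_{j\sim i}\langle u_i,x_j\rangle u_j,\qquad(QX)_i:=\frac1d\sum_j\langle u_i,x_j\rangle u_j,\qquad\tilde B:=B+Q.$$
Clearly $\|QX\|_{(\infty)}\le C\|X\|_{(2)}$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *We have $\|\tilde B\|_{(2)}\le C/\sqrt D$. For all $n\ge0$, both $\|B^n\|_{(\infty)}$ and $\|\tilde B^n\|_{(\infty)}$ are at most $C\lambda^n(1+C\eta)^n$.*

**Lemma 2.** *Let $M$ be symmetric, $Z:=M-M^*$ and $E:=\mathcal H(Z)$. If $\|E\|_{\rm op}\le d/10$, then the next iterate equals $M(X^+)$, where $\|X^+\|_{(2)}\le C\|EU/d\|_{(2)}$ and*
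$$x_i^+=\tfrac1d(EU)_i+\tfrac1d(EY^+)_i+O\big(\|X^+\|_{(2)}(1+|x_i^+|)\big).\tag{4}$$
*If moreover $M=M(X)$, then*
$$\tfrac1d(EU)_i=(\tilde BX)_i+O\big(\eta|x_i|+|x_i|(\mathcal A|x|)_i\big),\tag{5}$$
$$\|X^+\|_{(2)}\le C\big(\eta+\|X\|_{(\infty)}\big)\|X\|_{(2)}.\tag{6}$$

The second term in (4) has the explicit form
$$\tfrac1d(EY^+)_i=\mathrm{av}(Z_{i\cdot}y^+)-\mathrm{av}_i(Z_{i\cdot}y^+).\tag{7}$$

We verify the premise of Lemma 2 using one of the bounds
$$\|E\|_{\rm op}\le3d\|Z\|_\infty,\qquad\|E\|_{\rm op}\le\frac{Cd}{\sqrt D}\quad\text{if }M=M(X)\text{ and }\|X\|_{(\infty)}=O(1).\tag{8}$$
The first follows from row sums. The second follows from (2), (3) and the identity $\mathcal H(ab^T)=\mathrm{diag}(a)\mathcal H(\mathbf 1\mathbf 1^T)\mathrm{diag}(b)$.

### 4.3 Main ideas

The map $B$ replaces the error of a row by an average over its neighbors. With suitably chosen signs, this average is larger by a factor $\lambda$. An error placed about $L$ levels down a breadth-first tree can therefore move toward the root and grow by $\lambda^L$, although its Frobenius norm stays tiny.

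Equation (4) is implicit in $X^+$. Once the error has constant size, the term (7) can multiply it across many levels in a *single* iteration, which leads to divergence.

In the other direction, Lemma 1 makes $\tilde B$ stable in $\ell_q$ as soon as $D^{1/q}$ exceeds $\lambda$. Passing from $\ell_q$ to $\ell_\infty$ costs $d^{1/q}\approx\lambda^L$.

## 5 Proof of Theorem 1

**Proof outline.** After the preliminaries, the proof has four parts.

- Part 1 constructs an approximate orbit of $B$ that grows by a factor $\lambda$ per step.
- Part 2 shows that PGD follows this orbit until it has constant size.
- Part 3 shows that the next iterate has a row of size at least $D^{0.55}$.
- Part 4 deduces divergence.

The assumption $D\ge\log^3d$ gives $\eta\le1/\log d$ and $\eta^2\le D^{-2/3}$.

### 5.1 Preliminaries

**The Perron vector.** Let $\phi\ge0$ satisfy $|P|\phi=\lambda\phi$ and $\mathrm{av}(\phi^2)=1$. Let $s_{ij}\in\{\pm1\}$ be the sign of $\langle u_i,u_j\rangle$, taken to be $+1$ at zero. Define $\zeta_i:=\frac1d\sum_j\phi_js_{ij}u_j$. The Cauchy–Schwarz inequality and $U^TU=dI$ give
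$$|\zeta_i|\le1,\qquad\langle\zeta_i,u_i\rangle=\lambda\phi_i,\qquad\phi_i\le|u_i|\le\sqrt{\mu r}.\tag{9}$$

**A cluster of rows.** By (9), at least $3d/(4\mu r)$ indices have $\phi_i\ge1/2$. Cover the ball of radius $\sqrt{\mu r}$ by a constant number of sets of diameter $1/(4\sqrt r)$. We obtain a constant $0<c_0\le(\mu r)^{-3/2}/16$ and a set $R$ of $\lfloor c_0d\rfloor$ indices such that
$$\phi_i\ge\tfrac12,\qquad|u_i-u_j|\le\tfrac1{4\sqrt r}\qquad\text{for all }i,j\in R.$$

Fix $o\in R$. Since $|u_o|\ge1/2$, some coordinate $a$ has $|u_{oa}|\ge1/(2\sqrt r)$. Changing the sign of that column of $U$ if necessary, we assume $u_{oa}>0$.

Set $\zeta:=\frac1d\sum_{j\notin R}\phi_js_{oj}u_j$. Then $|\zeta|\le1$ and $|\zeta-\zeta_o|\le c_0\mu r$. Consequently, for all $j\in R$,
$$u_{ja}\ge\frac1{4\sqrt r},\qquad\langle\zeta,u_j\rangle\ge\frac12-\frac14-\frac1{16}\ge\frac18.\tag{10}$$
These objects do not depend on $\Omega$. We include in $\mathcal G$ the functions $1_{j\in R}$, $\phi_js_{lj}u_j$ and $1_{j\notin R}\,\phi_js_{oj}u_j$.

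**Constants.** Put $c_1:=c_0/(100\kappa\sqrt r)$ and $C_1:=5\mu r$. Fix a constant $K$ with $c_1K\ge3$ and $C_1K\le(c_1K)^{12/11}$. Let $m$ be the least even integer with $(c_1K)^m\ge D^{0.55}$. Then
$$2\le m\le\log D,\qquad(C_1K)^m\le CD^{0.6}.\tag{11}$$
Set $k:=\lfloor\log d/\log(2D)\rfloor-10$ and $N:=k-m$. Our assumptions on $D$ give $N=(1-o(1))L$, $N+1\le L$, and
$$\theta:=\sqrt{N\eta}=o(1).$$

**The tree.** Let $\mathcal V$ be the breadth-first search tree of depth $k$ rooted at $o$. The following lemma is proved in Appendix A.

**Lemma 3.** *W.h.p., (2) holds, $|\mathcal V|\le dD^{-10}$, and every $i\in[d]$ has at most $2\log d$ neighbors in $\mathcal V$ that are not its children.*

In particular,
$$(\mathcal A1_S)_i\le3\eta^2\quad\text{whenever }S\subset\mathcal V\text{ contains no child of }i.\tag{12}$$

### 5.2 Part 1: An approximate orbit

Let $\Gamma\subset\mathcal V$ be the subtree of vertices of depth at most $m$ whose entire path to the root lies in $R$. Define:

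- $S_0$, the vertices of $\Gamma$ at even depth;
- $S_1$, the children of vertices of $S_0$ that lie outside $R$;
- $S_{n+1}$, for $n\ge1$, all children of vertices of $S_n$.

These sets are disjoint, because for $j\in S_n$ with $n\ge1$, the path from the root first leaves $R$ exactly $n-1$ levels above $j$. Also, every vertex with a child in $S_{n+1}$ belongs to $S_n$.

Write $\pi(j)$ for the parent of $j$. Define $\xi^n\in\mathbb R^{d\times r}$, with rows supported on $S_n$, by
$$\xi_j^0:=-K\zeta,\qquad\xi_j^n:=\lambda^{-n}\tau_j\phi_j\zeta_{\pi(j)}\quad(n\ge1),$$
where
$$\tau_j:=\frac{Ks_{oj}}{\phi_{\pi(j)}}\quad(j\in S_1),\qquad\tau_j:=-\tau_{\pi(j)}\,s_{\pi(\pi(j)),j}\quad(j\in S_n,\ n\ge2).$$
Since $|\tau_j|\le2K$, we have $\|\xi^n\|_{(\infty)}\le C\lambda^{-n}$. We claim that
$$\|B\xi^{n+1}-\xi^n\|_{(\infty)}\le C\eta\lambda^{-n}\qquad(0\le n<N).\tag{13}$$

For a row $i\notin S_n$, this follows from (12). A vertex $i\in S_n$ has depth less than $k$, so all but $2\log d$ of its neighbors are its children. For a child $j$, equation (9) gives
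$$-\langle u_i,\xi_j^{n+1}\rangle u_j=\begin{cases}-K\,1_{j\notin R}\,\phi_js_{oj}u_j,&n=0,\\[2pt] \lambda^{-n}\tau_i\phi_i\cdot\phi_js_{\pi(i),j}u_j,&n\ge1.\end{cases}$$
In both cases, the average of the right side over all $j\in[d]$ is exactly $\xi^n_i$. Thus (2) proves (13).

### 5.3 Part 2: PGD follows the orbit

Fix $\rho\in(0,1]$. Theorem 1 uses $\rho=1$; smaller values are needed for Corollary 1. Set
$$w^t:=\rho\,\xi^{N-t},\qquad\alpha_t:=\rho\lambda^{t-N}\qquad(0\le t\le N).$$
Since $\lambda\ge1+\gamma$, we have $\sum_t\alpha_t\le C$.

Start PGD at $M^0:=M(X^0)$ with $X^0:=w^0$. By (3),
$$\|M^0-M^*\|_\infty\le C\lambda^{-N}\le\lambda^{-(1-\gamma)L}\|M^*\|_\infty.$$
The rows of $U+Y^0$ are $u_i+o(1)$, so $M^0$ is positive semidefinite, $2\mu$-incoherent and of rank $r$.

We claim that $M^t=M(X^t)$ for $t\le N$, where $e^t:=X^t-w^t$ and $\epsilon_t:=\|e^t\|_{(\infty)}$ satisfy
$$\epsilon_t\le\theta\alpha_t.\tag{14}$$
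This is trivial for $t=0$. Assume that it holds up to some $t<N$.

**The $\ell_2$ bound.** For $n\le t$ we have $\|X^n\|_{(\infty)}\le C\alpha_n$, so Lemma 2 applies by (8). Inequality (6) gives $\|X^{n+1}\|_{(2)}\le(1+C\alpha_n)\|X^n\|_{(2)}$. Since $X^0$ is supported on $\mathcal V$,
$$\|X^n\|_{(2)}\le CD^{-5}\alpha_0\qquad(n\le t+1).\tag{15}$$

**The row-wise bound.** We drop the index $t$ and mark step $t+1$ by $+$. Let $W:=S_{N-t}$ and $W^+:=S_{N-t-1}$. Since $|Z_{ij}|\le C(|x_i|+|x_j|)$, equations (4), (5), (7) and (15) yield
$$|x_i^+-(BX)_i|\le C\Big[\eta\alpha+D^{-5}\alpha|x_i^+|+|x_i|(\mathcal A|x|)_i+|x_i|(\mathcal A|x^+|)_i+\big(\mathcal A(|x||x^+|)\big)_i\Big].$$

Substitute $|x_j|\le C\alpha1_W(j)+\epsilon$ and $|x^+_j|\le C\alpha1_{W^+}(j)+|e^+_j|$. The sets $W$ and $W^+$ are disjoint, and no vertex of $W$ has a child in $W\cup W^+$. Using (12), (13) and $\epsilon\le\theta\alpha$, we obtain
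$$|e_i^+-(Be)_i|\le C\alpha\Big[\eta+\epsilon+\theta\epsilon^++1_W(i)(\mathcal A|e^+|)_i+\big(\mathcal A(1_W|e^+|)\big)_i\Big].\tag{16}$$

The factor $C\alpha$ need not be small, so we bound the rows in three successive groups. Put $h:=\epsilon+\alpha\eta+\theta\epsilon^+$, and note that $\|Be\|_{(\infty)}\le C\epsilon$.

1. If $i\notin W\cup W^+$, then $i$ has no child in $W$. Hence (12) and (16) give $|e_i^+|\le Ch$.
2. If $i\in W$, then (12) and the first group give $(\mathcal A|e^+|)_i\le Ch$. Hence $|e_i^+|\le Ch$.
3. If $i\in W^+$, the last term in (16) involves only the second group. Hence $|e_i^+|\le Ch$.

Thus $\epsilon^+\le Ch$, and $\theta=o(1)$ implies $\epsilon^+\le C(\epsilon+\alpha\eta)$. Substituting back into (16) gives
$$\|e^{t+1}-Be^t\|_{(\infty)}\le C\alpha_t(\eta+\epsilon_t).$$

**Completing the induction.** The same bound holds at all earlier steps. Since $N\eta=o(1)$, Lemma 1 gives $\|B^n\|_{(\infty)}\le C\lambda^n$ for $n\le N$. Therefore
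$$\epsilon_{t+1}\le C\sum_{n\le t}\lambda^{t-n}\alpha_n(\eta+\epsilon_n)\le C\alpha_{t+1}G_t,\qquad G_t:=N\eta+\sum_{n\le t}\epsilon_n.$$
Applied at the earlier steps, this gives $G_{n+1}\le(1+C\alpha_{n+1})G_n$, so $G_t\le CN\eta$. We conclude that $\epsilon_{t+1}\le C\theta^2\alpha_{t+1}\le\theta\alpha_{t+1}$, which proves (14).

### 5.4 Part 3: One step creates a large row

Take $\rho=1$, and write $X:=X^N$ and $Z:=M^N-M^*$. We have shown that $\|X-\xi^0\|_{(\infty)}\le\theta$ and $\|X\|_{(2)}\le CD^{-5}$. Lemma 2 applies once more and gives $M^{N+1}=M(X^+)$ with $\|X^+\|_{(2)}\le CD^{-5}$. Set
$$b:=\|X^+\|_{(\infty)},\qquad\omega:=\theta+\eta^2b.$$

No vertex of $S_0$ has a child in $S_0$, so $|x_i|(\mathcal A|x|)_i=O(\theta)$ for all $i$. Equations (4), (5) and (7) become
$$x_i^+=-\frac1D\sum_{j\sim i}\big(\langle u_i,\xi_j^0\rangle u_j+Z_{ij}y_j^+\big)+O(\omega).\tag{17}$$

**Rows outside $\Gamma$.** Let $i\notin\Gamma$. It has no child in $\Gamma$, so its neighbors in $\Gamma$ contribute $O(\omega)$ to (17). Its other neighbors have $\xi_j^0=0$ and $Z_{ij}=O(\theta)$. Taking the maximum over $i\notin\Gamma$ and rearranging gives
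$$\max_{i\notin\Gamma}|x_i^+|\le C\omega.\tag{18}$$

**Rows inside $\Gamma$.** For $i\in\Gamma$, Lemma 3 and (18) show that (17) remains valid with the sum restricted to the children of $i$ in $\Gamma$. At depth $m$ there are none. At smaller depths their number lies between $c_0D/2$ and $2D$, by (2) and Lemma 3.

For such a child $j$, both $i$ and $j$ lie in $R$, and exactly one of them lies in $S_0$. By (3) and (10),
$$\frac K9\le-Z_{ij}\le2K\sqrt{\mu r},\qquad \frac K8\,1_{j\in S_0}\le-\langle u_i,\xi_j^0\rangle\le K\sqrt{\mu r}.\tag{19}$$

**Upper bound.** Let $b_\ell$ be the maximum of $|x_i^+|$ over vertices of $\Gamma$ at depth $\ell$. Then $b_m\le C\omega$, and (19) gives
$$1+b_\ell\le C_1K(1+b_{\ell+1})+C\omega.$$
Together with (11) and (18), this yields $b\le CD^{0.6}(2+D^{-2/3}b)$. Hence $b\le CD^{0.6}$, and so $\omega=o(1)$.

**Lower bound.** Consider coordinate $a$ of (17). Rows of $\Gamma$ at depth $m$ are $o(1)$ and belong to $S_0$. At depth $m-1$, (10) and (19) therefore give
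$$x_{ia}^+\ge\frac{c_0}2\cdot\frac K8\cdot\frac1{4\sqrt r}-o(1)\ge c_1K.$$
Next, suppose that $x_{ja}^+\ge v\ge1$ throughout depth $\ell+1$ of $\Gamma$. At depth $\ell$, all terms of the restricted sum then contribute nonnegatively, and
$$x_{ia}^+\ge\frac{c_0}2\cdot\frac K9\cdot\frac v\kappa-o(1)\ge c_1Kv.$$
Iterating up to the root proves
$$|x_o^+|\ge(c_1K)^m\ge D^{0.55}.\tag{20}$$

### 5.5 Part 4: Divergence for all later iterations

The next lemma, proved in Appendix A, shows that PGD never recovers from one large jump in norm.

**Lemma 4.** *Let $\beta:=\sqrt r\,\|p^{-1}\Pi_\Omega M^*\|_{\rm op}$. Suppose that $M^{t_0}$ is nonzero of rank at most $r$, and that $\|M^{t_0+1}\|_F\ge\max\{4\|M^{t_0}\|_F,\,8\beta\}$. Then $\|M^{t+1}\|_F\ge2\|M^t\|_F$ for all $t\ge t_0$.*

Let $Z^+:=M^{N+1}-M^*$. For $j\notin R$, equations (3), (18) and (20) give $Z_{oj}^+=\langle x_o^+,u_j\rangle+o(|x_o^+|)$. By (2),
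$$\frac1D\sum_{j\sim o,\;j\notin R}\langle x_o^+,u_j\rangle^2\ge(1-c_0\mu r-C\eta)|x_o^+|^2\ge\tfrac12|x_o^+|^2.$$
So row $o$ of $p^{-1}\Pi_\Omega Z^+$ has norm at least $\sqrt D|x_o^+|/(2p)\ge dD^{0.05}/2$.

On the other hand, $\|M^{N+1}\|_F\le Cd$ because $\|X^+\|_{(2)}=o(1)$, and $\beta\le Cd$ by row sums. Therefore
$$\|M^{N+2}\|_F\ge\|M^{N+1}-p^{-1}\Pi_\Omega Z^+\|_{\rm op}\ge\tfrac12dD^{0.05}-Cd.$$
Lemma 4 applies with $t_0=N+1\le L$, which proves Theorem 1. ∎

## 6 Proof of Theorem 2

### 6.1 Preliminaries

Define $q$ by $D^{1/q}=\lambda+\gamma$, so that $d^{1/q}=(\lambda+\gamma)^L$. Taking $C_0$ large makes $q\ge2$ as large, and $\eta$ as small, as we wish. Applying Lemma 7 to $\tilde B^n$ with the two bounds of Lemma 1 gives
$$\|\tilde B^n\|_{(q)}\le C\left(\frac{\lambda(1+C\eta)\,C^{2/q}}{\lambda+\gamma}\right)^n\le C(1-c)^n.\tag{21}$$

### 6.2 Uniform control of the iterates

Let $\epsilon:=\|M^0-M^*\|_\infty$. By (8), Lemma 2 applies to the first step, where $\|EU/d\|_{(\infty)}\le C\epsilon$. Equations (4) and (7) give $\|X^1\|_{(\infty)}\le C\epsilon(1+\|X^1\|_{(\infty)})$, and hence $\|X^1\|_{(\infty)}\le C\epsilon$.

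Let $a_0$ be a small constant, and suppose inductively that $\|X^n\|_{(\infty)}\le a_0$ for $1\le n\le t$. Lemma 2 applies at each of these steps, and (6) gives
$$\|X^{n+1}\|_{(2)}\le C(\eta+a_0)\|X^n\|_{(2)}\le\tfrac12\|X^n\|_{(2)}.\tag{22}$$

Now take $\ell_q$ norms in (4), (5) and (7). Using (22), the inequality $\|\cdot\|_{(2)}\le\|\cdot\|_{(q)}$ and the boundedness of $\mathcal A$, we get
$$\|X^{n+1}-\tilde BX^n\|_{(q)}\le C(\eta+a_0)\big(\|X^n\|_{(q)}+\|X^{n+1}\|_{(q)}\big).$$
Summing these errors with (21) yields
$$\max_{1\le n\le t+1}\|X^n\|_{(q)}\le C\epsilon+C(\eta+a_0)\max_{1\le n\le t+1}\|X^n\|_{(q)}.$$
For small $\eta$ and $a_0$, the maximum is at most $C\epsilon$. Consequently,
$$\|X^{t+1}\|_{(\infty)}\le d^{1/q}\|X^{t+1}\|_{(q)}\le C(\lambda+\gamma)^L\epsilon\le a_0,$$
provided that the constant $c$ in the theorem is small enough. This closes the induction.

Inequality (22) also gives $\|X^t\|_{(\infty)}\le C2^{-t}\sqrt d\,\epsilon$. The theorem now follows from (3). The argument is deterministic on the event (2), so it covers all starting points at once. ∎

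### 6.3 Proof of Corollary 1

The formula for the radius follows by applying both theorems with arbitrarily small $\gamma$.

The map $\mathcal P_r$ is smooth near $M^*$ with derivative $\mathcal P_T$. Hence $t$ steps of PGD have derivative $(\mathcal P_T\mathcal H)^t$ at $M^*$. Letting $M^0\to M^*$ in Theorem 2 gives the upper bound on the growth.

For the lower bound, take $Z:=\xi^NU^T+U(\xi^N)^T\in T$, which satisfies $\|Z\|_\infty\le C\lambda^{-N}$. The starting point of Section 5.3 is $M^*+\rho Z+O(\rho^2)$. By (3), (10) and (14),
$$|(M^N-M^*)_{oo}|\ge\rho\,(K/4-C\theta)-C\rho^2.$$
Dividing by $\rho$ and letting $\rho\to0$ gives $\|(\mathcal P_T\mathcal H)^NZ\|_\infty\ge K/5$. Since $N=(1-o(1))L$, the corollary follows. ∎

## Appendix A: Proof of lemmas in Sections 4 and 5

### A.1 Proof of Lemma 1

The entries of $\tilde BX$ are
$$(\tilde BX)_{ib}=\frac1d\sum_{a=1}^ru_{ia}\sum_j\mathcal H(\mathbf 1\mathbf 1^T)_{ij}\,x_{ja}u_{jb},$$
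so the $\ell_2$ bound follows from (2).

Let $\psi^n:=|P|^n\mathbf 1$, which satisfies $\mathrm{av}((\psi^n)^2)\le\lambda^{2n}$. For $n\ge1$,
$$\psi_j^n=\frac1d\sum_{l'}\psi_{l'}^{n-1}|\langle u_{l'},u_j\rangle|$$
is a nonnegative combination of the functions $|\langle u_{l'},u_j\rangle|$, with total weight at most $\lambda^{n-1}$. Our choice of $\mathcal G$ therefore gives, for all $n\ge0$ and all $i,l$,
$$\max_j\psi_j^n\le C\lambda^n,\qquad\frac1D\sum_{j\sim i}\psi_j^n|\langle u_j,u_l\rangle|\le\psi_l^{n+1}+C\eta\lambda^n.\tag{23}$$

Say that a matrix $\Psi$ *dominates* $X$ if $|\langle x_i,u_l\rangle|\le\Psi_{il}$ for all $i,l$. In that case $BX$ is dominated by
$$(\mathcal K\Psi)_{il}:=\frac1D\sum_{j\sim i}\Psi_{ji}|\langle u_j,u_l\rangle|.$$
The map $\mathcal K$ is linear and preserves entrywise order. With $J:=\mathbf 1\mathbf 1^T$, inequality (23) gives
$$\mathcal K\big(\psi^a(\psi^b)^T\big)\le\psi^b(\psi^{a+1})^T+C\eta\lambda^{a+b}J\qquad\text{entrywise}.$$
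Iterating from $J=\psi^0(\psi^0)^T$, we find that $k_n:=\lambda^{-n}\|\mathcal K^nJ\|_\infty$ satisfies $k_n\le C+C\eta\sum_{n'<n}k_{n'}$. Hence $k_n\le C(1+C\eta)^n$.

Every $X$ is dominated by $\sqrt{\mu r}\,\|X\|_{(\infty)}J$. Conversely, $|x|^2=\frac1d\sum_l\langle x,u_l\rangle^2$ shows that $\|X\|_{(\infty)}\le\|\Psi\|_\infty$ whenever $\Psi$ dominates $X$. This proves the bound for $B^n$.

The bound for $\tilde B^n$ follows from
$$\tilde B^n=B^n+\sum_{n'<n}B^{n-1-n'}Q\tilde B^{n'},\qquad\|Q\tilde B^{n'}\|_{(\infty)}\le C\big(C/\sqrt D\big)^{n'}.\qquad∎$$

### A.2 Proof of Lemma 2

By Weyl's inequality, $M^+=\mathcal P_r(M^*+E)$ is positive semidefinite of rank $r$. Let $Z^+:=M^+-M^*$ and $F:=U\Lambda^{1/2}$. Lemma 6 gives $M^+=(F+\Delta)(F+\Delta)^T$ with $\frac d2\|\Delta\|_F^2\le\|Z^+\|_F^2$. Set $X^+:=\Delta\Lambda^{1/2}$, so that $M^+=M(X^+)$.

Optimality of $M^+$ gives $\|Z^+-E\|_F\le\|E\|_F$. Therefore
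$$\tfrac d2\|\Delta\|_F^2\le\|Z^+\|_F^2\le2\langle Z^+,E\rangle\le4\|\Delta\|_F\|EF\|_F+\tfrac d5\|\Delta\|_F^2.$$
This proves $\|X^+\|_{(2)}\le C\|EU/d\|_{(2)}$, and in particular $\|X^+\|_{(2)}\le C$.

The columns of $V:=U+Y^+$ span the retained eigenspace, so $(M^*+E-M^+)V=0$. Since $Z^+=X^+V^T+U(X^+)^T$, this reads
$$\frac{EV}d=X^+\,\frac{V^TV}d+U\,\frac{(X^+)^TV}d.$$
Both $V^TV/d-I$ and $(X^+)^TV/d$ are $O(\|X^+\|_{(2)})$, which proves (4).

For (5), substitute (3) into $\frac1d(EU)_i=\mathrm{av}(Z_{i\cdot}u)-\mathrm{av}_i(Z_{i\cdot}u)$. The first term of (3) contributes $O(\eta|x_i|)$ by (2). The second contributes exactly $(\tilde BX)_i$, and the third contributes $O(|x_i|(\mathcal A|x|)_i)$.

Finally, (6) follows from (5), the bound on $\|X^+\|_{(2)}$ above, and $\|\tilde B\|_{(2)}\le C\eta$. ∎

### A.3 Proof of Lemma 3

The degree bound in (2) gives $|\mathcal V|\le2(2D)^k\le dD^{-10}$.

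Run the search by querying only pairs between the current vertex and undiscovered vertices. Every queried pair that lies in $\Omega$ becomes a tree edge. Conditionally on the search, the unqueried pairs, including loops, remain independent Bernoulli$(p)$ variables.

Condition on any outcome of the search with $|\mathcal V|\le dD^{-10}$. A given vertex has at least $\log d$ non-tree edges into $\mathcal V$ with probability at most $(p|\mathcal V|)^{\log d}\le d^{-9}$. Take a union bound over vertices, and allow one more neighbor for the parent. ∎

### A.4 Proof of Lemma 4

Write $M^{t+1}=\mathcal P_r(\mathcal HM^t+A)$ with $A:=p^{-1}\Pi_\Omega M^*$, and let $n_t:=\|M^t\|_F$. For any $W$ and any $M$ of rank at most $r$,
$$\|\mathcal P_rW\|_F^2=\langle\mathcal P_rW,W\rangle,\qquad|\langle M,W\rangle|\le\|M\|_F\|\mathcal P_rW\|_F.$$
Since $\mathcal H$ is self-adjoint, for $t\ge t_0$ we obtain
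$$n_{t+1}^2=\langle M^t,\mathcal HM^{t+1}+A\rangle+\langle M^{t+1}-M^t,A\rangle\le n_tn_{t+2}+\beta(n_t+n_{t+1}).$$
Whenever $n_{t+1}\ge n_t>0$, it follows that
$$\frac{n_{t+2}}{n_{t+1}}\ge\frac{n_{t+1}}{n_t}\Big(1-\frac{2\beta}{n_{t+1}}\Big).$$

Suppose that all ratios from time $t_0$ up to the present are at least 2. Then $n_{t_0+1+j}\ge2^j\cdot8\beta$ over this range, so the next ratio is at least $4\prod_{j\ge0}(1-2^{-j-2})\ge2$. The lemma follows by induction. ∎

## Appendix B: Auxiliary lemmas

**Lemma 5** ([17, Theorem 5.2]). *Let $A$ be the adjacency matrix of an Erdős–Rényi graph on $d$ vertices with $pd\ge\log d$. For a universal constant $C$, we have $\|A-\mathbb EA\|_{\rm op}\le C\sqrt{pd}$ with probability at least $1-d^{-4}$.*

Including loops changes this norm by at most one.

**Lemma 6** ([18, Lemma 5.4]). *For $F,F'\in\mathbb R^{d\times r}$, there is an orthogonal matrix $O$ such that*
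$$2(\sqrt2-1)\,\sigma_r(FF^T)\,\|F'O-F\|_F^2\le\|F'F'^T-FF^T\|_F^2.$$

**Lemma 7** (Riesz–Thorin). *For a linear map $S$ on $\mathbb R^{d\times r}$ and $q\ge2$, we have $\|S\|_{(q)}\le C\|S\|_{(2)}^{2/q}\|S\|_{(\infty)}^{1-2/q}$, where $C$ depends only on $r$.*
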